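# Limiting Posterior Distributions under Mixtures of Dirichlet and Beta-Neutral Priors with Unbounded Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunner and Lo (1996) obtained a Brownian bridge limit for the posterior under a mixture of Dirichlet processes whose total mass $M$ is bounded. We replace boundedness by a condition on $V(t)=-\log\Pr(M>t)$. The data are iid, and the base measure may depend on $M$ in any way. With positive prior probability it must be at finite Rényi divergence, of some order above one, from the true distribution. If the true distribution is not discrete, the limit holds for all such mixtures with a given law of $M$ if and only if $V(t)/(t^2\log t)\to\infty$. If it is discrete with atoms of order $j^{-1/\gamma}$, the exact threshold is $t^{2\gamma}\log t$ for $1/2\le\gamma<1$ and $t^{\gamma/(1-\gamma)}(\log t)^{1/(1-\gamma)}$ for $0<\gamma<1/2$. For mixtures of beta-neutral processes under iid right censoring and a Kullback–Leibler condition, the $t^2\log t$ condition gives the Kaplan–Meier limit on compact intervals inside the observable range. It cannot be weakened for continuous lifetimes.

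*Key words and phrases:* Bayesian bootstrap, Bernstein–von Mises theorem, mixtures of beta-neutral processes, mixtures of Dirichlet processes, random total mass.

## 1. Introduction

Gaussian limits for the posterior under a single conjugate nonparametric prior are well understood. See Lo (1987), James (2008) and Ray and van der Vaart (2021) for complete data, and Lo (1993) and Kim and Lee (2004) for censored data. Brunner and Lo (1996) extended Lo's limits to arbitrary mixtures of conjugate priors, provided that the masses of the member priors are uniformly bounded. The same hypothesis appears in the consistency theorem of Freedman and Diaconis (1983), who also constructed inconsistent mixtures. It excludes the usual priors on the mass, such as the gamma prior of Escobar and West (1995).

Less is known when the mass is unbounded. Franssen and van der Vaart (2022) note that their limit theorem is uniform over masses of order $o(n^{1/2})$. Bladt and González Cázares (2025) admit random hyperparameter sequences that obey growth conditions. In a mixture, however, the growth of the mass is decided by its posterior distribution and has to be derived. The closest work in this direction is Linero (2026), who takes continuous data and one fixed continuous base measure. He proves consistency when the mass has an eventually log-concave density with a superexponential tail, and inconsistency for exponential or heavier tails. He does not obtain a limit law at the $n^{1/2}$ scale.

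We keep the arbitrary mixtures of Brunner and Lo and ask which laws of the total mass guarantee their conclusion. Section 2 treats complete data. Under a finite divergence condition, the answer is governed by the expected number of distinct observations. Theorem 2.1 gives sufficient conditions for every true distribution. Theorem 2.2 gives a converse of the same order for every true distribution with infinite support. Theorem 2.3 turns these into exact criteria for non-discrete distributions and for power laws. Section 3 treats right censored data. Our converses assert that some mixture with the given law of the mass fails, so they concern hypotheses that, like boundedness, are placed on this law.

The basic device is as follows. Let
$$\phi\sim\nu,\qquad \theta\mid\phi\sim\pi(d\theta\mid\phi),\qquad \boldsymbol X=(X_1,\dots,X_n)\mid\phi,\theta\sim P(d\boldsymbol x\mid\theta).$$
We write $\Pr$ for this joint law, extended to any auxiliary variables, and $\Pr_{\boldsymbol x}$ and $E_{\boldsymbol x}$ for conditioning on $\boldsymbol X=\boldsymbol x$. The actual data are iid from a law $P_0$. The symbol $E_0$ and the phrases "almost surely" and "in probability" refer to this sampling. A function $Z_n\ge0$ is called a *minorant* if
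$$\int_A Z_n\,dP_0^n\le \Pr(\boldsymbol X\in A)\quad\text{for all measurable }A. \tag{1.1}$$
The parameter $\theta$ lies in a space of cadlag functions, with the uniform norm $|\cdot|$ and the projection $\sigma$-field.

**Lemma 1.1.** *Let $\theta_n$ be defined jointly with $(\phi,\theta,\boldsymbol X)$, with $|\theta-\theta_n|\le1$. Let $r_n\ge\log n$, and suppose that minorants satisfy $Z_n\ge e^{-Cr_n}$ for all large $n$, almost surely. Suppose that for every $\varepsilon>0$ there are events $B_n$ such that*
$$\Pr(B_n)=O(e^{-(C+3)r_n}) \tag{1.2}$$
*and, almost surely,*
$$\limsup_n\sup_\phi E\{n^{1/2}|\theta-\theta_n|1_{B_n^c}\mid\phi,\boldsymbol x\}\le\varepsilon. \tag{1.3}$$
*Then $n^{1/2}E_{\boldsymbol x}|\theta-\theta_n|\to0$ almost surely. Consequently, with $\hat\theta_n=E_{\boldsymbol x}\theta_n$, the bounded Lipschitz distance between*
$$\mathcal L\{n^{1/2}(\theta-\hat\theta_n)\mid\boldsymbol x\}\quad\text{and}\quad\mathcal L\{n^{1/2}(\theta_n-\hat\theta_n)\mid\boldsymbol x\}$$
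*tends to zero, and so does $n^{1/2}|E_{\boldsymbol x}\theta-\hat\theta_n|$, almost surely.*

**Proof.** By (1.1), $E_0[Z_n\Pr_{\boldsymbol x}(B_n)]\le\Pr(B_n)$. Hence (1.2) gives
$$\sum_nE_0\big[ne^{Cr_n}Z_n\,{\Pr}_{\boldsymbol x}(B_n)\big]<\infty .$$
It follows that $n\Pr_{\boldsymbol x}(B_n)\to0$ almost surely. The contribution of $B_n$ to $n^{1/2}E_{\boldsymbol x}|\theta-\theta_n|$ therefore vanishes, and (1.3) bounds the rest. Let $\varepsilon\downarrow0$ along a sequence. The last two quantities in the lemma are both at most $n^{1/2}E_{\boldsymbol x}|\theta-\theta_n|$. ∎

**Remark 1.1.** With $B_n$ empty no minorant is needed, and the argument is that of Lemma 1.1 in Brunner and Lo (1996). The gamma process couplings used below are also theirs. Discarding events of very small prior probability through a lower bound on the marginal likelihood is an idea of Schwartz (1965) and Barron (1988); Kleijn (2021) develops it as remote contiguity. The work here lies in finding the right $r_n$ and $B_n$, and in the converses.

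## 2. Mixtures of Dirichlet Process Priors with Unbounded Mass for Complete Data

Given $\phi$, let $F$ be a Dirichlet process on $\mathbb R$ with shape $\alpha_\phi$, and let the observations be iid $F$ (Ferguson (1973), Antoniak (1974)). We identify measures with their distribution functions. Put $M=M_\phi=\alpha_\phi(\mathbb R)\in(0,\infty)$ and $G_\phi=\alpha_\phi/M_\phi$. The law $\rho$ of $M$ is the *mass law* of the mixture, and
$$V(t)=-\log\rho(t,\infty)\in[0,\infty].$$

Given $(\phi,\boldsymbol x)$, take a gamma process $\mu_\phi$ with shape $\alpha_\phi$ and independent standard exponential variables $\xi_i$. Put $w=\mu_\phi(\mathbb R)$ and $\Gamma_n=\sum_{i\le n}\xi_i$, and set
$$Q=\frac{\mu_\phi}{w},\qquad D_n=\frac{\sum_i\xi_i\delta_{x_i}}{\Gamma_n},\qquad F=\frac{wQ+\Gamma_nD_n}{w+\Gamma_n}.$$
Then $F$ has the posterior law given $(\phi,\boldsymbol x)$. The process $D_n$ is the Bayesian bootstrap of Rubin (1981), and its mean is the empirical distribution $\hat F_n$. Moreover,
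$$F-D_n=\frac{w}{w+\Gamma_n}(Q-D_n)=\frac{w}{\Gamma_n}(Q-F). \tag{2.1}$$
The first equality gives
$$E\{|F-D_n|\mid\phi,\boldsymbol x\}\le M/n. \tag{2.2}$$

Let $\mathcal A_n$ be the set of distinct observations, $K_n$ its size, and $k_n=E_0K_n$. Write $N_y$ for the multiplicity of $y$ in the sample and $p_y=P_0\{y\}$. The increments $k_{n+1}-k_n=E_0[1-P_0(\mathcal A_n)]$ are nonincreasing, and $k_n\to\infty$ exactly when $P_0$ has infinite support. Also
$$K_n/k_n\to1\quad\text{almost surely}. \tag{2.3}$$
For discrete $P_0$ this is the strong law of Karlin (1967); see also Gnedin, Hansen and Pitman (2007). Otherwise $K_n/n$ and $k_n/n$ both tend to the mass of the continuous part. For $n\ge2$ define
$$d_n=k_n\log n,\qquad m_n=\max\{n^{1/2},\,n/d_n\},$$
and let
$$\tau=\inf_{\varepsilon>0}\ \liminf_{n\to\infty}\frac{V(\varepsilon m_n)}{d_n}.$$
The index $\tau$ depends only on $\rho$ and $P_0$.

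Let $h_\phi$ be a jointly measurable density, with respect to $P_0$, of the absolutely continuous part of $\alpha_\phi$. We use two support conditions:

**(K)** $\nu\{\phi:\int\log^+(1/h_\phi)\,dP_0<\infty\}>0$;

**(R)** $\nu\{\phi:\int h_\phi^{-\delta}\,dP_0<\infty\text{ for some }\delta>0\}>0$.

Condition (K) says that the Kullback–Leibler divergence of $P_0$ from $G_\phi$ is finite with positive prior probability. Condition (R), which implies (K), says the same of a Rényi divergence of order above one. Neither requires the divergence to be small. For example, (K) holds for normal base measures whenever $P_0$ has a bounded density and finite variance. If $P_0$ has atoms, both conditions require base measures that charge them.

Consider a shape $\alpha$ with mass $M$ whose absolutely continuous part has density $h$. Under the Dirichlet prior, $X_{i+1}$ given the past has law $(\alpha+\sum_{j\le i}\delta_{X_j})/(M+i)$. Multiplying the densities of the absolutely continuous parts gives the minorant
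$$Z_n(\alpha)=\frac{\prod_{y\in\mathcal A_n}\prod_{i=0}^{N_y-1}\{h(y)+i/p_y\}}{M(M+1)\cdots(M+n-1)}. \tag{2.4}$$
Here $i/p_y=0$ for $i=0$, and almost surely $N_y=1$ at every observed point with $p_y=0$. Thus $Z_n=\int Z_n(\alpha_\phi)\,\nu(d\phi)$ is a minorant for the mixture.

We shall bound (2.4) from both sides. Bounds of a similar kind, for a related urn scheme, appear as redundancy bounds in Hutter (2013).

**Lemma 2.1.** *Almost surely,*
$$-\log Z_n(\alpha)\le\sum_{y\in\mathcal A_n}\log\frac{M+n}{h(y)}+M+M\log(1+n/M). \tag{2.5}$$
*If $\alpha\ll P_0$, then also*
$$-\log Z_n(\alpha)\le\sum_{y\in\mathcal A_n}\log\frac{M+n}{h(y)}+\frac1M\int(h-M)^2\,dP_0. \tag{2.6}$$

**Proof.** Put $c=M+n$ and $J(u)=\int_u^\infty\log^+(c/s)\,ds$. Then $0\le J\le c$. Also $J(u)\le c-u+u\log(u/c)$, with equality for $u\le c$. The numerator and denominator of (2.4) each have $n$ factors, so
$$-\log Z_n(\alpha)=\sum_{y\in\mathcal A_n}\sum_{i=0}^{N_y-1}\log\frac{c}{h(y)+i/p_y}-\sum_{i=0}^{n-1}\log\frac{c}{M+i}.$$
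Since $\log^+(c/s)$ is nonincreasing, the last sum is at least $J(M)$. For the same reason, the terms with $i\ge1$ belonging to $y$ add up to at most $p_yJ(h(y))$. Therefore
$$-\log Z_n(\alpha)\le\sum_{y\in\mathcal A_n}\log\frac{c}{h(y)}+\int J(h)\,dP_0-J(M).$$
The bound $J(h)\le c$ gives (2.5). If $\int h\,dP_0=M$, then
$$\int J(h)\,dP_0-J(M)\le\int h\log(h/M)\,dP_0\le M^{-1}\int(h-M)^2\,dP_0,$$
which gives (2.6). ∎

**Lemma 2.2.** *Under* (K), *almost surely $Z_n\ge e^{-3n\log n}$ for all large $n$. Under* (R), *there is a constant $C$ such that almost surely $Z_n\ge e^{-Cd_n}$ for all large $n$.*

**Proof.** Under (R), choose $a$ so that the set
$$\Phi_0=\Big\{\phi:\ M_\phi\le a,\ \int h_\phi^{-1/a}dP_0<\infty\Big\}$$
has positive $\nu$-measure. Fix $\phi\in\Phi_0$. By the Borel–Cantelli lemma, almost surely $\max_{i\le n}h_\phi(X_i)^{-1/a}\le n$ for large $n$. By (2.3) and (2.5), it follows that $-\log Z_n(\alpha_\phi)\le(2+2a)d_n$ for large $n$. Fubini's theorem and Fatou's lemma now give
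$$\liminf_ne^{(2+2a)d_n}Z_n\ge\nu(\Phi_0)\quad\text{almost surely}.$$
Take $C=3+2a$.

For $\phi$ in the set appearing in (K), the strong law gives $\sum_{i\le n}\log^+(1/h_\phi(X_i))=O(n)$. Hence $-\log Z_n(\alpha_\phi)\le2n\log n$ for large $n$, and we conclude in the same way. ∎

The next lemma is a standard concentration bound.

**Lemma 2.3.** *Given $\phi$, for every $\delta>0$,*
$$\Pr\{|Q-G_\phi|>\delta\}\le2e^{-M\delta^2/64},\qquad \Pr\{w/\Gamma_n>4M/n\}\le2e^{-M/4}+2e^{-n/16}.$$

**Proof.** Let $g$ be a standard gamma process and $W=\sup_{s\le M}|g(s)-s|$. We have $-\log(1-\lambda)-\lambda\le\lambda^2$ for $|\lambda|\le1/2$. Doob's exponential inequality with $\lambda=\pm u/2$ therefore gives
$$\Pr(W>Mu)\le2e^{-Mu^2/4},\qquad0<u\le1.$$
Taking $u=1$ bounds $\Pr(w>2M)$. Taking $u=1/2$, with $n$ in place of $M$, bounds $\Pr(\Gamma_n<n/2)$. This proves the second assertion.

For the first we may assume $\delta\le1$ and represent $Q(t)$ as $g(MG_\phi(t))/g(M)$. If $W\le M\delta/4$, then $|Q-G_\phi|\le2W/g(M)\le\delta$. ∎

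**Theorem 2.1.** *Let $P_0$ be any distribution. Assume one of the following:*

(i) (K) *holds and $V(t)/(t^2\log t)\to\infty$;*

(ii) (R) *holds and $\tau=\infty$.*

*Then $n^{1/2}E_{\boldsymbol x}|F-D_n|\to0$ almost surely. In particular, almost surely,*
$$\mathcal L\{n^{1/2}(F-\hat F_n)\mid\boldsymbol x\}\to\mathcal L\{B(F_0(\cdot))\}\quad\text{in }D[-\infty,\infty], \tag{2.7}$$
*where $B$ is a Brownian bridge and $F_0$ is the distribution function of $P_0$. The centring $\hat F_n$ may be replaced by the posterior mean.*

**Proof.** We apply Lemmas 1.1 and 2.2. Under (i), take $r_n=n\log n$ and $B_n=\{M>\varepsilon n^{1/2}\}$. The tail condition gives (1.2), and (2.2) gives (1.3).

Under (ii), take $r_n=d_n$. Given $\varepsilon$, choose $0<\eta\le\varepsilon$ with $\varepsilon^2/(4096\eta)\ge C+3$, and let
$$B_n=\{M>\eta m_n\}\ \cup\ \Big\{\eta n^{1/2}<M\le\eta m_n,\ |Q-F|>\frac{\varepsilon n^{1/2}}{4M}\Big\}.$$
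The first event satisfies (1.2) because $\tau=\infty$. The second is empty unless $m_n=n/d_n$, and then $n/M\ge d_n/\eta$ on it.

Given $\phi$ alone, with the data integrated out under $\Pr$, both $Q$ and $F$ are Dirichlet processes with shape $\alpha_\phi$. Apply Lemma 2.3 to each with $\delta=\varepsilon n^{1/2}/(8M)$. The conditional probability of the second event given $\phi$ is then at most
$$4\exp\{-\varepsilon^2n/(4096M)\}\le4e^{-(C+3)d_n}.$$
This proves (1.2).

If $M\le\eta n^{1/2}$, the expectation in (1.3) is at most $\eta$, by (2.2). If $M>\eta n^{1/2}$, the second equality in (2.1) shows that $n^{1/2}|F-D_n|\le\varepsilon$ on $B_n^c$, unless $w/\Gamma_n>4M/n$. Given $\phi$, this exceptional event is independent of the data. Its probability is at most $2e^{-\eta n^{1/2}/4}+2e^{-n/16}=o(n^{-1/2})$. This proves (1.3).

Finally, $\mathcal L\{n^{1/2}(D_n-\hat F_n)\mid\boldsymbol x\}\to\mathcal L\{B(F_0(\cdot))\}$ whenever $|\hat F_n-F_0|\to0$ (Lo (1987); Brunner and Lo (1996), Remark 2.1). Lemma 1.1 transfers this limit to $F$. ∎

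If $M$ is bounded, the events $\{M>\varepsilon n^{1/2}\}$ are eventually empty. No support condition is then needed, and we recover Theorem 2.1 of Brunner and Lo (1996).

The converse rests on an upper bound for (2.4).

**Lemma 2.4.** *There are statistics $W_n\ge0$ with $E_0W_n\le5k_n$ and the following property. For every $a\ge1$ and every $\alpha$ with $h\le\min\{a,2M\}$,*
$$\log Z_n(\alpha)\le-\tfrac12K_n\log(nK_n)+K_n\log(ea)+2a\log(en)+W_n.$$

**Proof.** The denominator of (2.4) is at least $M(n-1)!$. We also have
$$M^{-1}\prod_yh(y)\le2a^{K_n},\qquad \prod_y\prod_{i=1}^{N_y-1}\Big(1+\frac{h(y)p_y}{i}\Big)\le(en)^a.$$
Put $\lambda_y=np_y$ and $U_n=1-P_0(\mathcal A_n)$, so that $n=nU_n+\sum_{y\in\mathcal A_n}\lambda_y$. Since $n^n/(n-1)!\le ne^n$, we obtain
$$Z_n(\alpha)\le2n\,a^{K_n}(en)^an^{-K_n}e^{nU_n}\prod_{y\in\mathcal A_n,\ p_y>0}\frac{e^{\lambda_y}(N_y-1)!}{\lambda_y^{N_y-1}}.$$
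Stirling's bound and the inequality $r\log(r/\lambda)-r+\lambda\le(r-\lambda)^2/\lambda$ give, for integers $r\ge0$,
$$e^\lambda r!/\lambda^r\le e(r+1)^{1/2}\exp\{(r-\lambda)^2/\lambda\}.$$
Moreover, $\prod_yN_y\le(n/K_n)^{K_n}$. The stated inequality follows with
$$W_n=nU_n+\sum_{y\in\mathcal A_n,\ p_y>0}(N_y-1-\lambda_y)^2/\lambda_y.$$

By concavity, $nE_0U_n=n(k_{n+1}-k_n)\le k_n$. For a binomial variable $N$ with mean $\lambda$,
$$E\{1_{N\ge1}(N-1-\lambda)^2\}/\lambda\le2\min\{1,\lambda\}\le4P(N\ge1).$$
For $\lambda\ge1$ the first inequality follows from $E(N-1-\lambda)^2\le\lambda+1$. For $\lambda<1$ it follows from $(N-1-\lambda)^2\le N(N-1)+\lambda^2$ on $\{N\ge1\}$. Summing over the atoms gives $E_0W_n\le5k_n$. ∎

**Theorem 2.2.** *Let $P_0$ have infinite support, and let $\rho$ be a law on $(0,\infty)$ with $\tau<1/4$. Then there is a mixture with mass law $\rho$ for which* (2.7) *fails, even in probability and at a single point. Every $h_\phi$ in this mixture is bounded away from zero, so* (R) *holds.*

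**Proof.** *The mixture.* Choose $\tau'<1/4$ and $\varepsilon>0$ such that $V(\varepsilon m_n)\le\tau'd_n$ for infinitely many $n$. Put $\kappa=(1/4-\tau')/2$. Fix a half-line $A=(-\infty,y_0]$ with $p=P_0(A)\in(0,1)$, and a point $z$ with $P_0\{z\}=0$. Let $\sigma^2=p(1-p)$ and $f=(1_A-p)/\sigma^2$. Then
$$|f|\le\sigma^{-2},\qquad\int f\,dP_0=0,\qquad\int_Af\,dP_0=1,\qquad\int f^2dP_0=\sigma^{-2}.$$
Choose $s>0$ with $s\le\varepsilon\sigma^2/2$ and $s^2\le\kappa\varepsilon\sigma^2$.

Start with $u_0=1$ and $n_0=2$. Recursively choose $n_j>n_{j-1}$ from the infinite set above, so large that $t_j=\varepsilon m_{n_j}$ satisfies
$$t_j>u_{j-1},\qquad 2u_{j-1}\le\min\{k_{n_j}^{1/2},\log n_j\},\qquad\rho(t_j,\infty)\le e^{-3d_{n_{j-1}}}. \tag{2.8}$$
Then choose $u_j$ so that $I_j=(t_j,u_j]$ has $\rho(I_j)\ge\frac12e^{-\tau'd_{n_j}}$. Take $\phi=M\sim\rho$ and
$$\alpha_M=\begin{cases}(M+sn_j^{1/2}f)\,P_0,&M\in I_j,\\ \min\{M,1\}P_0+(M-1)^+\delta_z,&M\notin\bigcup_jI_j.\end{cases}$$
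The mass of $\alpha_M$ is $M$. For $M\in I_j$ we have $M>\varepsilon n_j^{1/2}$, and hence $M/2\le h_M\le3M/2$.

The samples that contain $z$ or repeat a non-atom of $P_0$ form a $P_0^n$-null set. Outside this set, (2.4) is the exact density of the data given $M$. Thus, almost surely, the posterior $\rho(dM\mid\boldsymbol x)$ is proportional to $Z_n(\alpha_M)\rho(dM)$.

*The posterior of $M$.* From now on $n=n_j$ and $j\to\infty$. For $M\in I_j$,
$$n/M\le\varepsilon^{-1}\min\{n^{1/2},d_n\}\le\varepsilon^{-1}n^{1/4}d_n^{1/2}.$$
Each logarithm in (2.6) is therefore at most $\frac14\log n+\frac12\log k_n+O(\log\log n)$. The last term of (2.6) equals $s^2n/(\sigma^2M)\le\kappa d_n$. By (2.3), almost surely,
$$\log\int_{I_j}Z_n(\alpha_M)\,\rho(dM)\ge-(\tfrac14+\tau'+\kappa)d_n-\tfrac12k_n\log k_n-o(d_n). \tag{2.9}$$
Note that $\frac14+\tau'+\kappa=\frac12-\kappa$.

For $M\le t_j$, Lemma 2.4 applies with $a=2u_{j-1}$. By (2.8) and $k_n\to\infty$, its last three terms are $o_P(d_n)$. Hence
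$$\log\int_{(0,t_j]}Z_n(\alpha_M)\,\rho(dM)\le-\tfrac12d_n-\tfrac12k_n\log k_n+o_P(d_n). \tag{2.10}$$
The same bound holds for the integral over the complement of $\bigcup_iI_i$, where we may take $a=1$.

The integral over $\bigcup_{i>j}I_i$ has $E_0$-expectation at most $e^{-3d_n}$, by (2.8). It is therefore at most $e^{-2d_n}$ with probability tending to one, whereas the right side of (2.9) eventually exceeds $-d_n$. Comparing these three integrals with (2.9), we get $\rho(I_j\mid\boldsymbol x)\to1$ in probability.

*The bias.* Let $Y=n^{1/2}\{F(A)-\hat F_n(A)\}$. Given $\boldsymbol x$ and $M\in I_j$, the variable $F(A)$ has a beta distribution. The variance of $Y$ is at most $1/4$, and its mean is
$$\frac{M\,n^{1/2}\{p-\hat F_n(A)\}+ns}{M+n}.$$
This mean is at least $s$ on the event $H_n=\{n^{1/2}(p-\hat F_n(A))\ge s\}$. By the central limit theorem, the probability of $H_n$ has a positive limit.

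Let $\ell(y)=\max\{-L,\min\{y,L\}\}$, where $L=(2s^2+1)/s$. The function $\ell$ is nondecreasing, and $|\ell(y)-y|\le y^2/L$. On $H_n$ we therefore have
$$E_{\boldsymbol x}\ell(Y)\ge s-(s^2+\tfrac14)/L-o_P(1)\ge s/2-o_P(1).$$
But $\ell$ is bounded, Lipschitz and odd, so (2.7) would force $E_{\boldsymbol x}\ell(Y)\to0$. ∎

When $k_n$ grows like a power of $n$, there is no gap between the two theorems.

**Theorem 2.3.** *Suppose that $P_0$ is not discrete, or that it is discrete with ordered atoms $p_{(j)}\asymp j^{-1/\gamma}$ for some $0<\gamma<1$. Put*
$$\Psi(t)=\begin{cases}t^2\log t,&P_0\text{ not discrete},\\ t^{2\gamma}\log t,&1/2\le\gamma<1,\\ t^{\gamma/(1-\gamma)}(\log t)^{1/(1-\gamma)},&0<\gamma<1/2.\end{cases}$$
*Then* (2.7) *holds almost surely for every mixture that has mass law $\rho$ and satisfies* (R) *if and only if $V(t)/\Psi(t)\to\infty$. For non-discrete $P_0$, the same is true with* (K) *in place of* (R).

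**Proof.** Put $\gamma=1$ in the non-discrete case. Then $k_n\asymp n^\gamma$ in all cases, since $k_n\asymp\sum_j\min\{1,np_{(j)}\}$ for discrete $P_0$. If $\gamma\ge1/2$, then $m_n=n^{1/2}$ for large $n$. If $\gamma<1/2$, then $m_n\asymp n^{1-\gamma}/\log n$. Either way, $d_n\asymp\Psi(m_n)$.

The function $\Psi$ is regularly varying, $V$ is monotone, and $m_{n+1}/m_n\to1$. Hence $V/\Psi\to\infty$ is equivalent to $\tau=\infty$, and sufficiency follows from Theorem 2.1.

If $\tau<\infty$, there are $\varepsilon$ and $c$ with $V(\varepsilon m_n)\le cd_n$ for infinitely many $n$. For every integer $L\ge1$ we have $m_{Ln}\le Lm_n$. Along these $n$, therefore,
$$V(\varepsilon L^{-1}m_{Ln})\le cd_n\le c'L^{-\gamma}d_{Ln},$$
with $c'$ independent of $L$. Thus $\tau=0$, and Theorem 2.2 applies. ∎

For example, a Weibull mass law with $V(t)=t^r$ meets the criterion exactly when $r>2$ in the non-discrete case. For power laws it does so exactly when $r>\min\{2\gamma,\gamma/(1-\gamma)\}$. A gamma mass law has $\tau=\infty$ whenever $k_n\log n=o(n^{1/2})$. This covers finitely supported, Poisson and geometric distributions, and power laws with $\gamma<1/2$.

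Finally, some support condition is unavoidable once the mass is unbounded. The construction below is in the spirit of Freedman and Diaconis (1983), and it works for every unbounded mass law, however light its tail.

**Proposition 2.1.** *Let $P_0$ have infinite support, let $P_0\{z\}=0$, and let $\rho$ have unbounded support. There is a mixture with mass law $\rho$ and $\alpha_\phi(\mathbb R\setminus\{z\})\le1$ such that $Z_n>0$ almost surely and $E_{\boldsymbol x}F\{z\}\to1$ in probability along a subsequence.*

**Proof.** Take decreasing sets $A_j$ with $0<P_0(A_j)\to0$, and strictly increasing integers $n_j\ge1$ with $n_jP_0(A_j)\to\infty$. For $M<n_1^2$ let $\alpha_M=M\delta_z$. For $n_j^2\le M<n_{j+1}^2$, let $\alpha_M$ be the restriction of $P_0$ to $A_{j+1}^c$, plus the multiple of $\delta_z$ that brings the mass to $M$.

Almost surely, a finite sample avoids $A_j$ for all large $j$. Since $\rho$ is unbounded, $Z_n>0$, and Bayes' formula applies as in Theorem 2.2. With probability tending to one, the sample of size $n_j$ meets $A_j$. All $M<n_j^2$ then have likelihood zero, so
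$$E_{\boldsymbol x}F\{z\}\ge(n_j^2-1)/(n_j^2+n_j).\qquad∎$$

## 3. Mixtures of Beta-Neutral Process Priors with Unbounded Mass for Right Censored Data

The lifetimes $T_i$ are iid with distribution $F_0=1-S_0$ on $[0,\infty)$. The censoring times $C_i\in[0,\infty)$ are iid and independent of the lifetimes. We observe $X_i=(Y_i,1\{T_i\le C_i\})$, where $Y_i=\min\{T_i,C_i\}$, and $P_0$ now denotes the law of $X_i$. The posterior does not involve the censoring law, so we may use the true one in $\Pr$.

Given $\phi$, let $\mu_\alpha$ and $\mu_\beta$ be independent gamma processes with finite shapes $\alpha_\phi$ and $\beta_\phi$ on $[0,\infty)$. With $\xi_i$ as before, put $\mu_n=\sum_i\xi_i\delta_{y_i}$, and let $\mu_{n,u}$ be the same sum over the uncensored observations. Define
$$S(t)=\prod_{y\le t}\Big\{1-\frac{(\mu_\alpha+\mu_{n,u})\{y\}}{(\mu_\alpha+\mu_\beta+\mu_n)[y,\infty)}\Big\},\qquad S_n(t)=\prod_{y\le t}\Big\{1-\frac{\mu_{n,u}\{y\}}{\mu_n[y,\infty)}\Big\}. \tag{3.1}$$
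For $n=0$, the process $S$ has the beta-neutral $(\alpha_\phi;\beta_\phi)$ prior, which is a Dirichlet prior when $\beta_\phi=0$. The conjugacy theorem of Hjort (1990), in the form given by Lo (1993), states that for general $n$ it has the posterior law given $(\phi,\boldsymbol x)$. We assume the regularity used in that theorem: the shapes are piecewise continuous, and $\alpha_\phi$ has finitely many atoms.

The process $S_n$ is the censored data Bayesian bootstrap of Lo (1993), and its mean is the Kaplan–Meier estimator $\hat S_n$. Put $M=(\alpha_\phi+\beta_\phi)[0,\infty)$, and define $\rho$ and $V$ as before. In (K), both the density $h_\phi$ of the absolutely continuous part of $\alpha_\phi$ and the integral are now taken with respect to $F_0$.

**Lemma 3.1.** *If $n_b=\#\{i:y_i>b\}\ge2$, then*
$$E\Big\{\sup_{t\le b}|S(t)-S_n(t)|\ \Big|\ \phi,\boldsymbol x\Big\}\le\frac{2M}{n_b-1}.$$

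**Proof.** Put $w=(\mu_\alpha+\mu_\beta)[0,\infty)$ and $R=\mu_n(b,\infty)$. At a point $y\le b$, the two factors in (3.1) differ by at most
$$\frac{\mu_\alpha\{y\}}{R}+\frac{w\,\mu_{n,u}\{y\}}{\mu_n[y,\infty)^2}\le\frac{\mu_\alpha\{y\}}{R}+w\Big\{\frac1{\mu_n(y,\infty)}-\frac1{\mu_n[y,\infty)}\Big\}.$$
All factors lie in $[0,1]$, so the products differ by at most the sum of these bounds. The second terms telescope, and the sum is at most $2w/R$. Finally, $w$ and $R$ are independent gamma variables with shapes $M$ and $n_b$. ∎

**Lemma 3.2.** *Under* (K) *there are minorants with $Z_n\ge e^{-3n\log n}$ for all large $n$, almost surely.*

**Proof.** Let $\mu=\mu_\alpha+\mu_\beta+\mu_n$. This measure is purely atomic, so at each of its atoms $y$,
$$S(y-)\ge\prod_{s<y}\Big\{1-\frac{\mu\{s\}}{\mu[s,\infty)}\Big\}=\frac{\mu[y,\infty)}{\mu[0,\infty)}.$$
The jump of $1-S$ at $y$ is therefore at least $\mu_\alpha\{y\}/\mu[0,\infty)$. Taking expectations, the predictive law of $T_{n+1}$ given $(\phi,\boldsymbol x)$ dominates $\alpha_\phi/(M+n)$, and hence $h_\phi F_0/(M+n)$.

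After censoring, the predictive law of $X_{n+1}$ dominates $\tilde h_\phi P_0/(M+n)$, where $\tilde h_\phi(X_1)=E_0\{h_\phi(T_1)\mid X_1\}$. Thus
$$Z_n=\int\prod_{i=1}^n\frac{\tilde h_\phi(X_i)}{M_\phi+i-1}\ \nu(d\phi)$$
is a minorant. By Jensen's inequality,
$$E_0\log^+\{1/\tilde h_\phi(X_1)\}\le\int\log^+(1/h_\phi)\,dF_0.$$
For each $\phi$ in the set appearing in (K), the strong law shows that the product eventually exceeds $e^{-2n\log n}$. Fubini's theorem and Fatou's lemma finish the proof, as in Lemma 2.2. ∎

**Theorem 3.1.** *Assume* (K) *and $V(t)/(t^2\log t)\to\infty$. If $P_0(Y_1>b)>0$, then*
$$n^{1/2}E_{\boldsymbol x}\sup_{t\le b}|S(t)-S_n(t)|\to0\quad\text{almost surely}.$$
*Hence, almost surely,*
$$\mathcal L\{n^{1/2}(S/\hat S_n-1)\mid\boldsymbol x\}\quad\text{and}\quad\mathcal L\{n^{1/2}(S_n/\hat S_n-1)\mid\boldsymbol x\} \tag{3.2}$$
*have the same limit in $D[0,b]$. The estimator $\hat S_n$ may be replaced by the posterior mean.*

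**Proof.** Apply Lemma 1.1 with $r_n=n\log n$ and $B_n=\{M>\eta n^{1/2}\}$, where $\eta=\varepsilon P_0(Y_1>b)/2$. Lemma 3.2 supplies the minorants, and the tail condition gives (1.2). Lemma 3.1 and the strong law for $n_b$ give (1.3). Division by $\hat S_n$ preserves the approximation, since $\hat S_n(b)\ge n_b/n$. ∎

By Theorem 5.1 of Lo (1993), the common limit is the Gaussian limit of the Kaplan–Meier estimator; see Remark 3.1 of Brunner and Lo (1996). For continuous lifetimes the tail condition is exact.

**Theorem 3.2.** *Let $F_0$ be continuous, and let an observation be uncensored with probability $q>0$. Suppose that $\liminf_{t\to\infty}V(t)/(t^2\log t)<\infty$. Then there is a mixture with mass law $\rho$ and $\beta_\phi=0$ that satisfies* (K) *and for which, almost surely, the bounded Lipschitz distance between the laws in* (3.2) *does not tend to zero.*

**Proof.** Choose $c>0$ such that $V(t)\le ct^2\log t$ for arbitrarily large $t$, and fix $\Lambda>c/q$. Start with $u_0=1$. Recursively choose such a value $t_j$ with $\log t_j\ge u_{j-1}$, and then $u_j$ so that $I_j=(t_j,u_j]$ has $\rho(I_j)\ge\frac12\rho(t_j,\infty)$. Put $n_j=\lceil\Lambda t_j^2\rceil$. Take $\phi=M\sim\rho$ and
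$$\alpha_M=aF_0+(M-a)\delta_0,$$
where $a=M/2$ on $\bigcup_jI_j$ and $a=\min\{M/2,1\}$ elsewhere. Condition (K) holds because $h_M=a$.

Arrange the observations in decreasing order of $y_i$, and let $v_i\in\{0,\dots,n-1\}$ be the number that precede observation $i$. Outside a fixed $P_0^n$-null set, no uncensored observation is zero or tied with another observation. Ties among censored observations are broken arbitrarily.

By exchangeability, we may generate the lifetimes from the Pólya urn in this order. When observation $i$ is reached, all $v_i$ earlier lifetimes exceed $y_i$. The density of the data given $M$, with respect to $P_0^n$, is therefore
$$Z_{n,M}=\prod_{i\text{ uncensored}}\frac{a}{M+v_i}\ \prod_{i\text{ censored}}\frac{a+v_i/S_0(y_i)}{M+v_i}.$$

Let $n=n_j$, and let $n_u\sim qn$ be the number of uncensored observations. For $M\in I_j$, each factor in the first product is at least $t_j/\{2(t_j+n)\}$, and each factor in the second is at least $1/2$. Thus, almost surely,
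$$\log\int_{I_j}Z_{n,M}\,\rho(dM)\ge-\Big\{\frac q2+\frac{c}{2\Lambda}+o(1)\Big\}n\log n.$$

For $M\le t_j$ we have $a\le\min\{M,\log t_j\}$. The factors in the first product are then at most $(\log t_j)/(1+v_i)$, and those in the second are at most $1/S_0(T_i)$. The variables $-\log S_0(T_i)$ are standard exponential. Hence, almost surely and uniformly in $M\le t_j$,
$$\log Z_{n,M}\le n_u\log\log t_j-\log(n_u!)+O(n)=-\{q+o(1)\}n\log n.$$
Since $c/\Lambda<q$, we conclude that $\Pr_{\boldsymbol x}(M>t_j)\to1$ almost surely.

Given $M>t_j$, the variable $1-S(0)$ has the $\mathrm{Beta}(M-a,a+n)$ distribution. This is stochastically at least $\mathrm{Beta}(M/2,M/2+n)$. The latter has mean at least $t_j/\{2(t_j+n)\}\sim(4\Lambda n)^{-1/2}$, and squared coefficient of variation at most $2/t_j$. Therefore
$${\Pr}_{\boldsymbol x}\{n^{1/2}(1-S(0))>\tfrac14\Lambda^{-1/2}\}\to1,$$
whereas $S_n(0)=\hat S_n(0)=1$. ∎

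**Remark 3.1.** Theorem 3.1 of Brunner and Lo (1996) is stated with bounds on the prior masses of $[0,b]$ only. Mass to the right of $b$ also enters the denominators in (3.1), and it must be controlled. To see this, apply Proposition 2.1 to uniform lifetimes on $[0,1]$, with $C_i\equiv2$, $b=1/2$ and $z=3/4$. Then $\alpha_\phi[0,b]\le1$ and $\beta_\phi=0$, yet the posterior of $S(b)$ concentrates at $1$ along a subsequence. With bounded total masses, their conclusion follows from Lemma 3.1.

## 4. Concluding Remarks

The proof of Theorem 2.1(i) uses only the first equality in (2.1), which also bounds the total variation distance between $F$ and $D_n$. That approximation therefore holds in total variation, on any standard Borel sample space. The same argument with $B_n=\{M>\varepsilon n\}$ gives $E_{\boldsymbol x}|F-D_n|\to0$ almost surely under (K) and $V(t)/(t\log t)\to\infty$. This extends the consistency theorem of Freedman and Diaconis (1983) to such unbounded mixtures.

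Two cases are not settled exactly. For infinitely supported $P_0$ outside Theorem 2.3, such as the geometric distribution, Theorems 2.1 and 2.2 identify the critical order of $V$ but leave open the range $1/4\le\tau<\infty$. For finitely supported $P_0$, Theorem 2.1 shows that (R) and finiteness of all moments of $M$ suffice, and we have not proved a converse.
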